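\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\rd}{{\rm d}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\sT}{{\mathscr T}}
\newcommand{\Ts}{\sT_{\rm s}}
\newcommand{\Tr}{\sT_{\rm s,r}}
\numberwithin{equation}{section}

\begin{document}
\title{Exact prophet inequalities and the prophet region for\\
single threshold stopping rules with iid observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the selection of exactly $k$ out of $n$ iid non--negative
integrable random variables, $1\le k<n$, by rules that use a single threshold
and spend any unused choices on the last observations. For $k=1$ and random
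tie--breaking, Goldenshluger, Malinovsky and Zeevi expressed the sharp ratio--
and difference--type prophet constants as values of two infinite games, and
Kleiner recently solved the difference game. We solve the ratio game and, for
variables in $[0,1]$, determine the entire prophet region of these rules, for
every $n$ and $k$. For rules without random tie--breaking we prove that the
worst--case competitive ratio is exactly $\frac12(1+\sqrt{k/n})$, and we express
the worst--case regret on $[0,1]$ as the maximum of an explicit function of two
variables. Finally, for rules with random tie--breaking we find the sharp regret
and a least favorable distribution under a bound on the variance or, more
generally, on the $L^r$--distance from a constant, $1<r<\infty$.
\end{abstract}

\section{Introduction}
A decision maker who inspects random values one at a time can hardly do anything
simpler than to fix a threshold and accept what exceeds it. The loss of such a
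rule relative to a ``prophet,'' who sees all values in advance, is well
understood when the horizon tends to infinity. Our subject is the exact loss at
a fixed horizon. We begin with the formal setting.

\paragraph{Optimal stopping.}
Fix integers $1\le k<n$, and let $X,X_1,\ldots,X_n$ be iid with distribution
function $F$. We write $\cF_{[0,\infty)}$ for the family of distributions on
$[0,\infty)$ with finite mean, and $\cF_{[0,1]}$ for those on $[0,1]$. A rule
$\tau$ consists of $k$ stopping times
$1\le\tau^{(1)}<\cdots<\tau^{(k)}\le n$, possibly randomized; the classical
problem is $k=1$. The reward of $\tau$ and the optimal reward in a class $\sT$
are
\[
 V(\tau;F):=\bE\sum_{j=1}^k X_{\tau^{(j)}},\qquad
 V^*(\sT;F):=\sup_{\tau\in\sT}V(\tau;F).
\]
The prophet receives $M(F)$, the expected sum of the $k$ largest observations.

\paragraph{Prophet inequalities and minimax formulation.}
The worst--case competitive ratio and the worst--case regret of $\sT$ over a
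family $\cF$ are
\[
 \cR^*_{n,k}(\sT;\cF):=\inf_{F\in\cF,\,M(F)>0}\frac{V^*(\sT;F)}{M(F)},\qquad
 \cA^*_{n,k}(\sT;\cF):=\sup_{F\in\cF}\{M(F)-V^*(\sT;F)\}.
\]
The {\em prophet region} of $\sT$ is the set of pairs $(M(F),V^*(\sT;F))$,
$F\in\cF_{[0,1]}$. It encodes every inequality, linear or not, between the two
rewards for $[0,1]$--valued variables.

\paragraph{Prophet inequalities for optimal stopping rules.}
For $k=1$ and the class of all stopping rules, Hill and Kertz \cite{HK82} found
the sharp ratio and difference constants for each $n$. Kertz \cite{Kertz} then
obtained the prophet region by conjugate duality, and identified the limiting
ratio $0.745\ldots$. For independent variables with variances at most
$\sigma^2$, Kennedy and Kertz \cite{KK} bounded the regret by
$\frac12\sigma\sqrt{n-1}$.

\paragraph{Prophet inequalities for single threshold stopping rules.}
Let $\Tr$ and $\Ts$ be the classes of single threshold rules with and without
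random tie--breaking; they are defined in Section~\ref{s-single}. Samuel--Cahn
\cite{SC} proved that $\cR^*_{n,1}(\Ts;\cF_{[0,\infty)})$ is at least $1/2$ and
tends to $1/2$. Random tie--breaking, or continuity of $F$, raises the guarantee
to $1-1/e$ \cite{Correa,Ehsani}.

The main theorem of Goldenshluger, Malinovsky and Zeevi \cite[Theorem~2]{GMZ}
concerns a fixed horizon. It represents $\cR^*_{n,1}(\Tr;\cF_{[0,\infty)})$ and
$\cA^*_{n,1}(\Tr;\cF_{[0,1]})$ as values of two zero--sum games on the unit
square. These values, and the regret under a variance bound, are approximated in
\cite{GMZ} by discretization. Kleiner \cite{Kleiner} solved the difference game
exactly and showed that its value increases to $0.173637\ldots$.

\paragraph{Main contributions.}
The following results hold in the iid setting for all $1\le k<n$.
\begin{itemize}
\item[(a)] We obtain $\cR^*_{n,k}(\Tr;\cF_{[0,\infty)})$ from one scalar
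equation. We also determine the prophet region of $\Tr$, with explicit extremal
distributions along its lower boundary (Theorem~\ref{th:main}). For $k=1$ the
two games of \cite{GMZ} correspond to two supporting lines of this region: one
passes through the origin, and the other, found in \cite{Kleiner}, has slope one.
\item[(b)] For the class $\Ts$, which these games do not describe, we prove that
\[
 \cR^*_{n,k}(\Ts;\cF_{[0,\infty)})=\tfrac12\big(1+\sqrt{k/n}\,\big)
\]
(Theorem~\ref{th:det-R}). For $k=1$ this is the exact finite horizon form of
Samuel--Cahn's iid theorem. We also find $\cA^*_{n,k}(\Ts;\cF_{[0,1]})$, which
tends to $k/4$ when $k$ is fixed and $n\to\infty$ (Theorem~\ref{th:det-A}).
\item[(c)] Under a bound on the variance, or on the $L^r$--distance of $X$ from
a constant with $1<r<\infty$, we express the sharp regret of $\Tr$ as a minimum
over one real variable and give a least favorable distribution. For $k=1$ we also
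find the asymptotic constant (Theorem~\ref{th:moment}).
\end{itemize}

\paragraph{Notation.}
The quantile function of $F$ is $F^\leftarrow(y):=\inf\{t\ge0:F(t)\ge y\}$. Put
\[
 \phi(y):=\bE\min\{k,{\rm Bin}(n,1-y)\},\qquad
 w(y):=-\phi'(y)=n\,\bP\{{\rm Bin}(n-1,1-y)\le k-1\}.
\]
Then $w'(y)=Cy^{n-k-1}(1-y)^{k-1}$ with a constant $C>0$. Thus on $[0,1]$ the
function $w$ increases strictly from $0$ to $n$, while $\phi$ is strictly
concave and decreases from $k$ to $0$. Define the polynomials
\begin{equation}\label{eq:um}
 u(x):=\frac{k-\phi(x)}{x}=\int_0^1w(sx)\,\rd s,\qquad
 m(x):=\frac{\phi(x)}{1-x}=\int_0^1w(1-s+sx)\,\rd s .
\end{equation}
They have positive derivatives on $(0,1)$, and $u(0)=0$, $u(1)=m(0)=k$,
$m(1)=n$. For $k=1$ we have $\phi(y)=1-y^n$, $u(x)=x^{n-1}$ and
$m(x)=1+x+\cdots+x^{n-1}$. Since $xu(x)+(1-x)m(x)=k$,
\begin{equation}\label{eq:cross}
 [k-u(x)y]-m(x)(1-y)=[m(x)-u(x)](y-x),\qquad\hbox{where } m(x)-u(x)>0.
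\end{equation}
A function of $x\in[0,1]$ is called {\em $u$--concave} if it is a concave
function of $u(x)$. Such a function is non--decreasing to the left of any
maximizer and non--increasing to the right of it. Finally, for $\theta\in[0,1]$
and $0\le a\le b\le1$, let $G_{\theta,a,b}$ be the distribution with masses $a$,
$b-a$, $1-b$ at the points $0$, $\theta$, $1$.

\paragraph{Organization.}
Section~\ref{s-single} gives formulas for the optimal rewards and a reduction to
three--point distributions. Section~\ref{s-disc} relates our approach to earlier
work. Sections~\ref{s-game}, \ref{s-det} and~\ref{s-restr} contain the results
(a), (b) and (c), respectively. The theorems are proved in
Section~\ref{s-proofs}.

\section{Single threshold stopping rules}\label{s-single}
Let $\theta\in[0,\infty]$, and let $\xi_1,\ldots,\xi_n$ be iid Bernoulli$(p)$
variables independent of the observations. Call $X_t$ {\em eligible} if
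$X_t>\theta$, or if $X_t=\theta$ and $\xi_t=1$. While it has choices left, the
rule $\tau_p(\theta)$ selects $X_t$ if $X_t$ is eligible or if exactly $n-t+1$
choices are left. Put
\[
 \Tr:=\{\tau_p(\theta):\theta\in[0,\infty],\ p\in[0,1]\},\qquad
 \Ts:=\{\tau_p(\theta):\theta\in[0,\infty],\ p\in\{0,1\}\}.
\]
For $k=1$ these are the rules of \cite{GMZ}. Allowing $\theta=\infty$ does not
change the optimal rewards, because that rule earns $k\bE X$, as does
$\tau_1(0)$.

The {\em level} of $\tau_p(\theta)$ is the probability
$x=pF(\theta-)+(1-p)F(\theta)$ that an observation is not eligible. Whatever $F$
is, every $x\in[0,1]$ is the level of some rule in $\Tr$. For finite $\theta$
define
\begin{align}
 B(x,y)&:=\min\{k-u(x)y,\ m(x)(1-y)\},\label{eq:B}\\
 \ell_\theta(x)&:=k\theta-u(x)\,\bE(\theta-X)^++m(x)\,\bE(X-\theta)^+ .
 \label{eq:ell}
\end{align}

\begin{theorem}\label{th:reward}
{\rm\textbf{(Rewards of optimal single threshold rules)}}
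Let $F\in\cF_{[0,\infty)}$.
\begin{itemize}
\item[{\rm(i)}] The rewards of the prophet and of any rule of level $x$ are,
respectively,
\begin{equation}\label{eq:MV}
 M(F)=\int_0^\infty\phi(F(t))\,\rd t,\qquad
 V(x;F):=\int_0^\infty B(x,F(t))\,\rd t .
\end{equation}
The functions $V(\cdot\,;F)$ and $\ell_\theta$ are continuous and $u$--concave.
\item[{\rm(ii)}] There is a pair $(\theta,x^*)$, with $\theta\le1$ if
$F\in\cF_{[0,1]}$, such that
\begin{equation}\label{eq:pair}
 x^*\hbox{ maximizes }\ell_\theta\hbox{ on }[0,1],\qquad
 F(\theta-)\le x^*\le F(\theta).
\end{equation}
For every pair satisfying \eqref{eq:pair},
\begin{equation}\label{eq:values}
 V^*(\Tr;F)=\ell_\theta(x^*),\qquad
 V^*(\Ts;F)=\max\{\ell_\theta(F(\theta-)),\ \ell_\theta(F(\theta))\}.
\end{equation}
\end{itemize}
\end{theorem}

Thus one threshold is optimal in both classes. Sweeping the mass of $F$ to this
threshold and to the endpoints therefore treats both classes at once.

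\begin{corollary}\label{cor:three}
{\rm\textbf{(Reduction to three atoms)}}
For every $F\in\cF_{[0,1]}$ there is $G=G_{\theta,a,b}$, with $G(\theta-)=a$ and
$G(\theta)=b$, such that
\[
 M(G)\ge M(F),\qquad V^*(\Tr;G)=V^*(\Tr;F),\qquad V^*(\Ts;G)\le V^*(\Ts;F).
\]
\end{corollary}
\begin{proof}
Take $(\theta,x^*)$ from Theorem~\ref{th:reward}. Let $a$ and $b$ be the
averages of $F$ over $(0,\theta)$ and $(\theta,1)$, with $a=0$ if $\theta=0$ and
$b=1$ if $\theta=1$. Then $a\le F(\theta-)\le x^*\le F(\theta)\le b$, and
$M(G)\ge M(F)$ by \eqref{eq:MV} and Jensen's inequality. Both expectations in
\eqref{eq:ell} are the same under $F$ and $G$. Hence the two distributions have
the same $\ell_\theta$, and \eqref{eq:pair} holds for $G$ as well. By
$u$--concavity, $\ell_\theta(a)\le\ell_\theta(F(\theta-))$ and
$\ell_\theta(b)\le\ell_\theta(F(\theta))$. Now apply \eqref{eq:values}.
\end{proof}

\section{Discussion}\label{s-disc}
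\subsection{Optimal stopping literature}
For $k=1$, \eqref{eq:MV} is the reward formula of \cite{GMZ}, and the payoff
kernels of the two games in that paper are
\[
 R(x,y):=B(x,y)/\phi(y),\qquad A(x,y):=\phi(y)-B(x,y).
\]
Kleiner \cite{Kleiner} observed that $A$ is convex in $x^{n-1}$. He solved the
difference game by equalizing the maxima of its two branches and mixing the two
maximizers. The case $k=\gamma=1$ of Theorem~\ref{th:main}(ii) is his result,
and our proof of part~(ii) follows that scheme. Describing a prophet region by
its supporting lines goes back to Kertz \cite{Kertz}.

The sweeping in Corollary~\ref{cor:three} is the balayage of Hill and Kertz
\cite{HK81,HK82}. The closest predecessor of Section~\ref{s-det} is the work of
Allaart \cite{Allaart} on observations that arrive by a unit rate Poisson
process on $[0,t]$. He used balayage and a unimodality property of the threshold
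reward, and obtained the sharp factor $2-(1-e^{-t})/t$ for non--randomized
thresholds. In that model a rule that accepts nothing earns zero.

\subsection{Online auctions literature}
In the pricing literature unused choices are usually forfeited. Under that
convention the sharp ratio of single threshold rules with random tie--breaking
is $\phi(1-k/n)/k$; see Jiang, Ma and Zhang \cite{JMZ}, and also \cite{AM} for
$n\to\infty$ and \cite{PST} for $k=1$. The paper \cite{JMZ} also shows that in
the iid case a mixture of levels can be replaced by one level, which is the
phenomenon behind $u$--concavity. When exactly $k$ observations are selected,
the sharp ratio is strictly larger for all $1\le k<n$
(Corollary~\ref{cor:ratio}), so it does not follow from these results.

\section{Solution of the games and the prophet region}\label{s-game}
For $\gamma>0$ and $x\in[0,1]$ let
\begin{equation}\label{eq:LH}
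 L_\gamma(x):=\max_{0\le y\le1}\{\gamma\phi(y)-k+u(x)y\},\qquad
 H_\gamma(x):=\max_{0\le y\le1}\{\gamma\phi(y)-m(x)(1-y)\}.
\end{equation}
The maximizers are unique; they solve $w(y)=\min\{u(x)/\gamma,n\}$ and
$w(y)=\min\{m(x)/\gamma,n\}$, respectively. For $0<a<x<b\le1$ put
\begin{equation}\label{eq:vartheta}
 \vartheta(x,a,b):=\frac{(1-b)m'(x)}{a\,u'(x)+(1-b)m'(x)} .
\end{equation}

\begin{theorem}\label{th:main}
{\rm\textbf{(Sharp ratio, supporting lines and prophet region)}}
Let $1\le k<n$.
\begin{itemize}
\item[{\rm(i)}] The equation $L_{m(x)/n}(x)=0$ has a unique root
$\bar x\in(0,1)$, and
\[
 \cR^*_{n,k}(\Tr;\cF_{[0,\infty)})=\rho=\rho_{n,k}:=m(\bar x)/n .
\]
Moreover, $V(\bar x;F)\ge\rho M(F)$ for all $F\in\cF_{[0,\infty)}$.
\item[{\rm(ii)}] For each $\gamma\ge\rho$ the equation
$L_\gamma(x)=H_\gamma(x)$ has a unique root $x_\gamma\in(0,1)$. Let $D_\gamma$
be the common value, and let $a_\gamma$, $b_\gamma$ be the two maximizers in
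\eqref{eq:LH} at $x=x_\gamma$. Then $0<a_\gamma<x_\gamma<b_\gamma\le1$, and
\begin{equation}\label{eq:line}
 V(x_\gamma;F)\ge\gamma M(F)-D_\gamma,\qquad\forall F\in\cF_{[0,1]}.
\end{equation}
The distribution $G_\gamma:=G_{\theta_\gamma,a_\gamma,b_\gamma}$ with
$\theta_\gamma:=\vartheta(x_\gamma,a_\gamma,b_\gamma)$ satisfies
$V^*(\Tr;G_\gamma)=\gamma M(G_\gamma)-D_\gamma$. In particular,
$\cA^*_{n,k}(\Tr;\cF_{[0,1]})=D_1$.
\item[{\rm(iii)}] The prophet region of $\Tr$ is
\[
 \{(z,v):\ 0\le z\le k,\ \Psi(z)\le v\le z\},\qquad
 \Psi(z):=\sup_{\gamma\ge\rho}\{\gamma z-D_\gamma\}.
\]
Each point $(z,\Psi(z))$ with $0\le z<k$ is attained by some $G_\gamma$.
\end{itemize}
\end{theorem}

The levels $\bar x$ and $x_\gamma$ do not depend on $F$, so they are pure
minimax strategies of the decision maker. For $k=1$ and $m(x)\le\gamma n$, the
maxima in \eqref{eq:LH} are elementary:
\begin{equation}\label{eq:k1}
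 L_\gamma(x)=\gamma-1+c_\gamma x^n,\qquad
 H_\gamma(x)=\gamma-m(x)+c_\gamma m(x)^{\frac n{n-1}},\qquad
 c_\gamma:=\frac{n-1}{n}(\gamma n)^{-\frac1{n-1}} .
\end{equation}
For example, if $n=2$ then $x_\gamma=1/(4\gamma-2)$ and
$D_\gamma=\gamma-1+[16\gamma(2\gamma-1)^2]^{-1}$. This gives $D_1=1/16$ and
$\rho=(2+\sqrt2)/4$, the constants of \cite{HK82} for two observations.

\begin{corollary}\label{cor:ratio}
{\rm\textbf{(Value of the ratio game)}}
For all $1\le k<n$ one has $\rho_{n,k}>\phi(1-k/n)/k$. For $k=1$, $\bar x$ is
the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
 m(x)+(n-1)\,x^n\,m(x)^{-1/(n-1)}=n,\qquad m(x)=\frac{1-x^n}{1-x},
\end{equation}
and as $n\to\infty$
\[
 \rho_{n,1}=1-\frac1e+\frac{e-2}{e(e-1)}\,\frac{\ln((e-1)n)}{n}+\frac1{2en}
 +O\Big(\frac{\ln^2n}{n^2}\Big).
\]
\end{corollary}
\begin{proof}
Let $x=1-k/n$ and $\gamma=m(x)/n=\phi(x)/k$. For $y<x$ we have
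$\gamma\phi(y)\le\phi(x)<k-u(x)y$. For $y\ge x$ we have
$\gamma\phi(y)\le m(x)(1-y)\le k-u(x)y$, where the first inequality is strict if
$y<1$ and the second if $y=1$. Hence $L_{m(x)/n}(x)<0$. Since $L_{m(x)/n}(x)$
increases with $x$, we get $\bar x>x$, which is the first claim.
Equation \eqref{eq:root} follows from \eqref{eq:k1}.

Now put $x=e^{-s/n}$, $\alpha(s):=(1-e^{-s})/s$ and $\epsilon_n:=n^{-2}\ln^2n$.
Uniformly in $s\in[\frac12,2]$ we have
$m(x)/n=\alpha(s)(1+\frac s{2n})+O(n^{-2})$ and
\[
 L_{m(x)/n}(x)=(1-s)\alpha(s)+\frac{s\alpha(s)}{2n}
 -e^{-s}\,\frac{1+\ln(n\alpha(s))}{n}+O(\epsilon_n).
\]
For large $n$ this changes sign on $[\frac12,2]$. The root therefore satisfies
$s-1=O(n^{-1}\ln n)$, and then
\[
 s-1=\frac1{2n}-\frac{\ln((e-1)n)}{(e-1)n}+O(\epsilon_n).
\]
Substitute this in $m(x)/n$, using $\alpha(1)=1-1/e$ and $\alpha'(1)=2/e-1$.
\end{proof}

\begin{remark}
{\rm Equation \eqref{eq:root} gives $\rho_{n,1}\approx0.697$, $0.663$, $0.642$
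for $n=10$, $25$, $100$. These numbers exceed the entries $0.6698$, $0.6540$,
$0.6411$ reported as upper bounds in \cite[Table~1]{GMZ}. The discrepancy can be
checked without Theorem~\ref{th:main}. For $n=10$, $x=0.91$ and $\gamma=0.678$
one has $m(x)>\gamma n$, so $H_\gamma(x)=0$, while
$L_\gamma(x)=\gamma-1+c_\gamma x^{10}<-0.03$. Thus $R(0.91,y)\ge0.678$ for all
$y<1$, and the value of the game exceeds $0.6698$. This concerns the tabulated
numbers, not the game representation.}
\end{remark}

\section{Sharp constants without randomization}\label{s-det}
A rule in $\Ts$ can use only the levels $F(\theta-)$ and $F(\theta)$. By
choosing $F$, nature therefore also chooses the strategies available to the
decision maker, and the games of Section~\ref{s-game} no longer apply. We use
the second formula in \eqref{eq:values} instead.

\subsection{Ratio--type prophet inequalities}
\begin{theorem}\label{th:det-R}
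{\rm\textbf{(Sharp ratio without randomization)}}
Let $1\le k<n$, let $F\in\cF_{[0,\infty)}$ have mean $\mu>0$, and put
$W:=V^*(\Ts;F)$. Then
\begin{equation}\label{eq:parabola}
 M(F)-W\le\frac{(n\mu-W)(W-k\mu)}{(n-k)\mu}.
\end{equation}
For every prescribed value of $W/\mu$ in $(k,n)$, the ratio of the two sides can
be made arbitrarily close to one. Furthermore,
\[
 \cR^*_{n,k}(\Ts;\cF_{[0,\infty)})=\frac12\bigg(1+\sqrt{\frac kn}\,\bigg).
\]
\end{theorem}

Table~\ref{tab:1} shows how much random tie--breaking is worth when $k=1$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|cccc|}\hline
$n$ & 2 & 10 & 25 & 100\\ \hline
$\cR^*_{n,1}(\Tr;\cF_{[0,\infty)})$ & 0.854 & 0.697 & 0.663 & 0.642\\
$\cR^*_{n,1}(\Ts;\cF_{[0,\infty)})$ & 0.854 & 0.658 & 0.600 & 0.550\\
$1-(1-1/n)^n$ & 0.750 & 0.651 & 0.640 & 0.634\\ \hline
\end{tabular}
\end{center}
\caption{Sharp competitive ratios for $k=1$, rounded. The last row is the
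constant for randomized rules that forfeit an unused choice.\label{tab:1}}
\end{table}

\subsection{Difference--type prophet inequalities}
\begin{theorem}\label{th:det-A}
{\rm\textbf{(Sharp regret without randomization)}}
For $1\le k<n$,
\[
 \cA^*_{n,k}(\Ts;\cF_{[0,1]})=\max_{0<a<b<1}
 \bigg\{\frac1{(1-b)[m(b)-m(a)]}+\frac1{a[u(b)-u(a)]}\bigg\}^{-1}<\frac k4 .
\]
For fixed $k$ this quantity tends to $k/4$ as $n\to\infty$.
\end{theorem}

For $k=1$ the limit $1/4$ should be compared with the limit $0.1736\ldots$ of
\cite{Kleiner} for the class $\Tr$.

\section{Prophet inequalities for restricted families of distributions}
\label{s-restr}
Let $1<r<\infty$, $q:=r/(r-1)$, $\sigma>0$, and
\[
 \cF_{r,\sigma}:=\Big\{F\in\cF_{[0,\infty)}:\
 \min_{z\in\mathbb R}\bE|X-z|^r\le\sigma^r\Big\}.
\]
For $r=2$ this is the bounded variance family, treated numerically in
\cite[Section~6]{GMZ}. For $x,y\in[0,1]$ define
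\begin{equation}\label{eq:g}
 T_x(y):=\min\big\{m(x),\max\{u(x),w(y)-c\}\big\},\qquad
 g_x(y):=w(y)-T_x(y),
\end{equation}
where the constant $c$ is chosen so that $\int_0^1T_x=k$. Such a $c$ exists
because $u(x)\le k\le m(x)$. The function $T_x$ is uniquely determined because
it is monotone in $c$. The passage to $g_x$ is an instance of Moriguti's device
for bounding moments of order statistics \cite{Moriguti}.

To describe the limit, recall that $\alpha(s)=(1-e^{-s})/s$ and put, for $s>0$
and $d,t\ge0$,
\begin{gather*}
 I_s(d):=\int_0^\infty\min\{\alpha(s),(e^{-t}-d)^+\}\,\rd t,\qquad
 d(s):=\min\{d\ge0:I_s(d)\le1-e^{-s}\},\\
 \Gamma_s(t):=e^{-t}-\min\{\alpha(s),(e^{-t}-d(s))^+\}.
\end{gather*}

\begin{theorem}\label{th:moment}
{\rm\textbf{(Sharp regret under a moment bound)}}
\begin{itemize}
\item[{\rm(i)}] For $1\le k<n$,
\[
 \cA^*_{n,k}(\Tr;\cF_{r,\sigma})=\kappa_{n,k}(r)\,\sigma,\qquad
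 \kappa_{n,k}(r):=\min_{0\le x\le1}\|g_x\|_{L^q(0,1)} .
\]
If $x$ attains the minimum, then the rule of level $x$ has regret at most
$\kappa_{n,k}(r)\sigma$ on all of $\cF_{r,\sigma}$, and a least favorable
distribution has the quantile function $Q_x-Q_x(0)$, where
\[
 Q_x:=\sigma\,{\rm sign}(g_x)\,|g_x|^{q-1}\big/\|g_x\|_q^{q-1}.
\]
\item[{\rm(ii)}] For $k=1$ and fixed $r$,
$\ \lim_{n\to\infty}n^{-1/r}\kappa_{n,1}(r)
=\inf_{s>0}\|\Gamma_s\|_{L^q(0,\infty)}$.
\end{itemize}
\end{theorem}

For $r=2$, numerical evaluation of the limit gives about $0.194$, at
$s\approx1.2$. This agrees with the value $3.056\approx0.193\sqrt{250}$ computed
for $n=250$ in \cite[Table~2]{GMZ}. No proof below relies on numerical values.

\section{Proofs of main results}\label{s-proofs}
We use the following case of Fan's minimax theorem \cite{Fan}. Let $K$ be a
compact interval and ${\cal Q}$ a non--empty convex set. If $f(z,Q)$ is
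continuous and convex in $z\in K$ and concave in $Q\in{\cal Q}$, then
$\min_z\sup_Qf=\sup_Q\min_zf$. In particular, a continuous convex--concave
function on a compact rectangle has a saddle point.

\subsection{Proof of Theorem~\ref{th:reward}}
1$^0$. We start with the concavity property.
\begin{lemma}\label{lem:concave}
The function $m$ is $u$--concave.
\end{lemma}
\begin{proof}
Differentiate \eqref{eq:um} and use the formula for $w'$. For $0<x<1$,
\[
 \frac{u'(x)}{w'(x)}=\int_0^1s^{n-k}\Big(\frac{1-sx}{1-x}\Big)^{k-1}\rd s,
 \qquad
 \frac{m'(x)}{w'(x)}=\int_0^1s^{k}\Big(s+\frac{1-s}{x}\Big)^{n-k-1}\rd s .
\]
The first expression is non--decreasing in $x$ and the second is
non--increasing. Hence $\rd m/\rd u=m'/u'$ is non--increasing.
\end{proof}

2$^0$. Among the $k$ largest observations, the expected number that exceed $t$
is $\phi(F(t))$. Integration over $t$ gives the formula for $M(F)$.

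Consider a rule $\tau_p(\theta)$ of level $x$, and let $N\sim{\rm Bin}(n,1-x)$
be the number of eligible observations. If the rule selects an ineligible
observation, then it selects all eligible ones. So it always selects
$\min\{k,N\}$ eligible and $k-\min\{k,N\}$ ineligible observations. The selected
indices depend only on the eligibility indicators. Given these indicators, each
observation has the law of $X$ conditioned on its own indicator.

Let $y=F(t)$. If $t\ge\theta$, then $y\ge x$ and only eligible observations can
exceed $t$. The expected number of selected values above $t$ is
$\phi(x)(1-y)/(1-x)=m(x)(1-y)$. If $t<\theta$, then $y\le x$ and only ineligible
observations can be at most $t$. The expected number of selected values above
$t$ is $k-(k-\phi(x))y/x=k-u(x)y$. The final expressions remain valid when a
denominator vanishes, since then $y=x\in\{0,1\}$. By \eqref{eq:cross} the
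expected number equals $B(x,y)$ in both cases, and \eqref{eq:MV} follows.

By Lemma~\ref{lem:concave}, $\ell_\theta$ and both terms in \eqref{eq:B} are
$u$--concave. Hence so are $B(\cdot,y)$ and $V(\cdot\,;F)$. Continuity of
$V(\cdot\,;F)$ follows by dominated convergence from $0\le B(x,y)\le n(1-y)$.

3$^0$. We have
\[
 \ell_\theta(x)=\int_0^\theta[k-u(x)F(t)]\,\rd t
 +\int_\theta^\infty m(x)[1-F(t)]\,\rd t .
\]
Together with \eqref{eq:cross}, this shows that
\begin{equation}\label{eq:dual}
 V(x;F)\le\ell_\theta(x),\quad\hbox{with equality if }
 F(\theta-)\le x\le F(\theta).
\end{equation}
It also shows that $\theta\mapsto\ell_\theta(x)$ is convex, with left and right
derivatives $[m(x)-u(x)][F(\theta-)-x]$ and $[m(x)-u(x)][F(\theta)-x]$.

Choose $\bar\theta>0$ such that every maximizer of $\ell_{\bar\theta}$ is at
most $F(\bar\theta)$. If $F\in\cF_{[0,1]}$, take $\bar\theta=1$. In general any
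large $\bar\theta$ will do, because $F(\bar\theta)\to1$ and
$\ell'_{\bar\theta}(\frac12)\to-\infty$ as $\bar\theta\to\infty$. In the
variables $(\theta,u(x))\in[0,\bar\theta]\times[0,k]$ the function
$\ell_\theta(x)$ is continuous and convex--concave. Let $(\theta,x^*)$ be a
saddle point; then $x^*$ maximizes $\ell_\theta$. The inequality
$F(\theta-)\le x^*$ follows from the sign of the left derivative if $\theta>0$,
and is trivial if $\theta=0$. The inequality $x^*\le F(\theta)$ follows from the
sign of the right derivative if $\theta<\bar\theta$, and from the choice of
$\bar\theta$ otherwise. This proves \eqref{eq:pair}.

For any pair satisfying \eqref{eq:pair}, the first formula in \eqref{eq:values}
is immediate from \eqref{eq:dual}. No rule in $\Ts$ has its level in the open
interval $(F(\theta-),F(\theta))$. By \eqref{eq:dual} and $u$--concavity, its
reward is therefore at most
$\max\{\ell_\theta(F(\theta-)),\ell_\theta(F(\theta))\}$. These two numbers are
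the rewards of $\tau_1(\theta)$ and $\tau_0(\theta)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
1$^0$. {\em The roots.} For every $y\in[0,1]$ the expression
$m(x)\phi(y)/n-k+u(x)y$ is strictly increasing in $x$. Hence $L_{m(x)/n}(x)$ is
continuous and strictly increasing. It equals $k^2/n-k<0$ at $x=0$, and
$\max_y\{\phi(y)-k(1-y)\}>0$ at $x=1$. So $\bar x$ exists and is unique, and
$k/n<\rho<1$.

Fix $\gamma\ge\rho$, and let $f_1$, $f_2$ denote the two functions of $y$
maximized in \eqref{eq:LH}. By \eqref{eq:cross},
\begin{equation}\label{eq:f}
 f_2(y)-f_1(y)=[m(x)-u(x)](y-x),\qquad
 \gamma\phi(y)-B(x,y)=\max\{f_1(y),f_2(y)\}.
\end{equation}
For $x>0$ we have $f_1'(0)=u(x)>0$, so the maximizer of $f_1$ is positive. Thus
$L_\gamma$ is strictly increasing, while $H_\gamma$ is non--increasing; both are
continuous. At $x=0$ we have $L_\gamma=\gamma k-k=f_2(0)<H_\gamma$, because
$f_2'(0)=k$. At $x=1$ the function $f_1(y)=(1-y)[\gamma m(y)-k]$ is positive for
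$y<1$ near $1$, so $L_\gamma>0=f_2(1)$; also $f_1>f_2$ on $[0,1)$. Therefore
$L_\gamma(1)>H_\gamma(1)$, and there is a unique root $x_\gamma\in(0,1)$.

Let $x=x_\gamma$. Since $f_2(a_\gamma)\le D_\gamma=f_1(a_\gamma)$,
\eqref{eq:f} gives $a_\gamma\le x_\gamma$. Similarly $b_\gamma\ge x_\gamma$.
Equality in either case would make the interior point $x_\gamma$ a maximizer of
both $f_1$ and $f_2$, which contradicts $f_2'-f_1'>0$. Thus
$0<a_\gamma<x_\gamma<b_\gamma\le1$.

Because $\phi(y)\le n(1-y)$, we have $H_\rho(\bar x)=0=L_\rho(\bar x)$. Hence
$x_\rho=\bar x$, $D_\rho=0$, $b_\rho=1$, and $G_\rho$ is the point mass at $0$.
If $\gamma>\rho$, then $D_\gamma>0$. Indeed, if $x_\gamma\ge\bar x$ then
$L_\gamma(x_\gamma)\ge L_\gamma(\bar x)>L_\rho(\bar x)=0$, as $a_\rho<1$. If
$x_\gamma<\bar x$ then $m(x_\gamma)<\gamma n$, so $H_\gamma(x_\gamma)>0$. Since
$f_2(1)=0$, it follows that $b_\gamma<1$ for $\gamma>\rho$.

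2$^0$. {\em The inequalities.} By \eqref{eq:f},
$\gamma\phi(y)-B(x_\gamma,y)\le D_\gamma$ for all $y$. Put $y=F(t)$. Integration
over $t\in[0,1]$ gives \eqref{eq:line}. For $\gamma=\rho$ the right hand side is
zero, so we may integrate over $[0,\infty)$. This gives
$V(\bar x;F)\ge\rho M(F)$ for all $F\in\cF_{[0,\infty)}$.

3$^0$. {\em Sharpness.} Let $0<a<x<b<1$, $\theta=\vartheta(x,a,b)\in(0,1)$ and
$G=G_{\theta,a,b}$. Under $G$,
\[
 \ell_\theta(\cdot)=\theta[k-a\,u(\cdot)]+(1-\theta)(1-b)\,m(\cdot),
\]
and \eqref{eq:vartheta} says that $\ell'_\theta(x)=0$. By $u$--concavity the
pair $(\theta,x)$ satisfies \eqref{eq:pair}. Hence
\begin{equation}\label{eq:G}
 V^*(\Tr;G)=\theta[k-u(x)a]+(1-\theta)m(x)(1-b),\qquad
 M(G)=\theta\phi(a)+(1-\theta)\phi(b).
\end{equation}
For $\gamma>\rho$ this yields
$\gamma M(G_\gamma)-V^*(\Tr;G_\gamma)
=\theta_\gamma f_1(a_\gamma)+(1-\theta_\gamma)f_2(b_\gamma)=D_\gamma$.
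For $\gamma=\rho$ both rewards and $D_\rho$ vanish. Statement~(ii) is proved.

Next take $x=\bar x$, $a=a_\rho$ and any $b\in(\bar x,1)$. Then
$k-u(x)a=\rho\phi(a)$ and $m(x)(1-b)=\rho n\phi(b)/m(b)$. By \eqref{eq:G},
$V^*(\Tr;G)\le\rho\,[n/m(b)]\,M(G)$. Letting $b\uparrow1$ completes the proof
of~(i).

4$^0$. {\em The region.} By \eqref{eq:line} and $V^*\le M\le k$, the prophet
region is contained in the stated set. The quantities $x_\gamma$, $a_\gamma$,
$b_\gamma$ are unique roots or maximizers of jointly continuous functions on a
compact interval, so they are continuous in $\gamma\ge\rho$. Hence so are
$\theta_\gamma$ and $z_\gamma:=M(G_\gamma)$. We have $z_\rho=0$. Also
$\gamma z_\gamma\ge D_\gamma\ge f_1(0)=\gamma k-k$, so $z_\gamma\to k$ as
$\gamma\to\infty$. Thus every $z\in[0,k)$ equals some $z_\gamma$, and then
\[
 \Psi(z)\le V^*(\Tr;G_\gamma)=\gamma z-D_\gamma\le\Psi(z).
\]
If $X\sim G_\gamma$ and $s\in[0,1]$, the law of $(1-s)X+sz/k$ belongs to
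$\cF_{[0,1]}$. Exactly $k$ observations are selected, so this law yields the
pair $(z,(1-s)\Psi(z)+sz)$. These pairs fill the vertical segment above $z$.

It remains to treat $z=k$. The point mass at $1$ yields $(k,k)$, so
$\Psi(k)\le k$. Let $\mu_\gamma$ be the mean of $G_\gamma$. Jensen's inequality
gives $z_\gamma\le\phi(1-\mu_\gamma)$, whence $\mu_\gamma\to1$. Therefore
$\Psi(k)\ge\Psi(z_\gamma)=V^*(\Tr;G_\gamma)\ge k\mu_\gamma\to k$, and
$\Psi(k)=k$. \qed

\subsection{Proofs of Theorems~\ref{th:det-R} and~\ref{th:det-A}}
We first compute the regret for three--point distributions. For $a\le b$,
\begin{equation}\label{eq:Aab}
 A(a,b)=(1-b)[m(b)-m(a)],\qquad A(b,a)=a[u(b)-u(a)].
\end{equation}
Let $G=G_{\theta,a,b}$ with $G(\theta-)=a$ and $G(\theta)=b$. The levels
available in $\Ts$ are $0$, $a$, $b$, $1$. The levels $0$ and $1$ may be
discarded, since $B(x,y)\ge k(1-y)=B(0,y)=B(1,y)$. Thus \eqref{eq:MV} gives
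\begin{equation}\label{eq:three}
 M(G)-V^*(\Ts;G)=\min\{(1-\theta)A(a,b),\ \theta A(b,a)\},
\end{equation}
where the two terms are the regrets of the levels $a$ and $b$. This vanishes
unless $0<a<b<1$. In that case it is largest when the two terms are equal, that
is, for
\begin{equation}\label{eq:equal}
 \theta=\frac{A(a,b)}{A(a,b)+A(b,a)} .
\end{equation}

\paragraph{Proof of Theorem~\ref{th:det-R}.}
1$^0$. Take $(\theta,x^*)$ satisfying \eqref{eq:pair}. Let
$\beta:=\bE(X-\theta)^+$, and let $a$ be the average of $F$ over $(0,\theta)$,
with $a=0$ if $\theta=0$. Then $\mu=\theta(1-a)+\beta$ and
$a\le F(\theta-)\le x^*\le F(\theta)\le1$. By \eqref{eq:values} and
$u$--concavity,
\[
 W\ge\ell_\theta(a)=\theta\phi(a)+m(a)\beta=m(a)\mu,\qquad
 W\ge\ell_\theta(1)=k\mu+(n-k)\beta .
\]
Now use Jensen's inequality on $(0,\theta)$, the bound $\phi(y)\le n(1-y)$ on
$(\theta,\infty)$, and then $m(a)\le W/\mu$:
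\[
 M(F)\le\theta\phi(a)+n\beta=m(a)(\mu-\beta)+n\beta\le W+(n-W/\mu)\beta .
\]
Since $W\le n\mu$ and $\beta\le(W-k\mu)/(n-k)$, we obtain \eqref{eq:parabola}.
With $v:=W/\mu$ it follows that
\begin{equation}\label{eq:amgm}
 \frac{M(F)}{W}\le1+\frac{n+k-v-nk/v}{n-k}
 \le1+\frac{(\sqrt n-\sqrt k)^2}{n-k}=\frac{2\sqrt n}{\sqrt n+\sqrt k}.
\end{equation}
The second inequality is an equality at $v=\sqrt{nk}$.

2$^0$. Fix $v\in(k,n)$, and define $a\in(0,1)$ by $m(a)=v$. For $b\in(a,1)$ take
$F=G_{\theta,a,b}$ with $\theta$ from \eqref{eq:equal}. The level $a$ is optimal
in $\Ts$, so $W=V(a;F)=v\mu$. As $b\uparrow1$ we have $A(a,b)\sim(1-b)(n-v)$ and
$A(b,a)\to\phi(a)-k(1-a)=(1-a)(v-k)$. Hence
\[
 \theta(1-a)\sim(1-b)\frac{n-v}{v-k},\qquad
 \mu=\theta(1-a)+(1-\theta)(1-b)\sim(1-b)\frac{n-k}{v-k},
\]
and $M(F)-W\sim(1-b)(n-v)$ by \eqref{eq:three}. Thus
$(M(F)-W)/\mu\to(n-v)(v-k)/(n-k)$, so \eqref{eq:parabola} is sharp. The choice
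$v=\sqrt{nk}$ shows that \eqref{eq:amgm} is sharp. \qed

\paragraph{Proof of Theorem~\ref{th:det-A}.}
By Corollary~\ref{cor:three}, \eqref{eq:three} and \eqref{eq:equal}, the
worst--case regret is the supremum of
$h(a,b):=[1/A(a,b)+1/A(b,a)]^{-1}$ over $0<a<b<1$. The supremum is attained,
because $h$ is continuous and positive, and tends to zero at the boundary of the
triangle. By \eqref{eq:Aab}, $A(a,b)<\phi(b)$ and $A(b,a)<k-\phi(b)$. So
$h\le[A(a,b)+A(b,a)]/4<k/4$.

For the limit, take $a=1-n^{-1/2}$ and define $b$ by $\phi(b)=k/2$. Then
$\phi(a)\to k$. Also $1-b=O(1/n)$, because
$\phi(1-\lambda/n)\to\bE\min\{k,{\rm Poisson}(\lambda)\}>k/2$ for a large fixed
$\lambda$. So $a<b$ for large $n$, and
\[
 A(a,b)=\phi(b)-\frac{1-b}{1-a}\,\phi(a)\to\frac k2,\qquad
 A(b,a)=\frac ab\,[k-\phi(b)]-[k-\phi(a)]\to\frac k2 .
\]
Hence $h(a,b)\to k/4$. \qed

\subsection{Proof of Theorem~\ref{th:moment}}
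\paragraph{Proof of statement (i).}
1$^0$. Let $S_x(y):=u(x)$ for $y<x$ and $S_x(y):=m(x)$ for $y\ge x$. Then
$B(x,y)=\int_y^1S_x$ and $\phi(y)=\int_y^1w$. With $Q=F^\leftarrow$,
\eqref{eq:MV} and Fubini's theorem give
\begin{equation}\label{eq:reg}
 \Delta(x,Q):=M(F)-V(x;F)=\int_0^1Q\,(w-S_x).
\end{equation}
This is linear in $Q$, and is unchanged when a constant is added to $Q$. By
Theorem~\ref{th:reward} it is continuous and convex in $u(x)$. The quantile
functions of $\cF_{r,\sigma}$ form a convex set ${\cal Q}$, by Minkowski's
inequality. The minimax theorem therefore yields
\begin{equation}\label{eq:minimax}
 \cA^*_{n,k}(\Tr;\cF_{r,\sigma})=\sup_{Q\in{\cal Q}}\min_x\Delta(x,Q)
 =\min_x\sup_{Q\in{\cal Q}}\Delta(x,Q).
\end{equation}

2$^0$. We show that the last supremum equals $\sigma\|g_x\|_q$. The function
$g_x=\max\{w-m(x),\min\{w-u(x),c\}\}$ is continuous and non--decreasing, and has
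integral zero. It is not identically zero, since the range $[0,n]$ of $w$ is not
contained in $[u(x),m(x)]$. We claim that
\begin{equation}\label{eq:Mor}
 \Delta(x,Q)\le\int_0^1Q\,g_x,\quad
 \hbox{with equality if $Q$ is a non--decreasing function of $g_x$.}
\end{equation}
Indeed, $S_x-T_x$ has integral zero, is non--positive on $[0,x)$, and is
non--negative on $(x,1]$. If $x\in\{0,1\}$, it vanishes almost everywhere and
the claim is clear. If $0<x<1$, then
\[
 \int_0^1Q\,g_x-\Delta(x,Q)=\int_0^1[Q(y)-Q(x)]\,[S_x(y)-T_x(y)]\,\rd y\ge0 .
\]
Let $J:=\{y:u(x)\le w(y)-c\le m(x)\}$. If $w(x)-c<u(x)$, then $T_x\le S_x$
everywhere, and strictly so just to the right of $x$. This contradicts the
equality of the integrals. The case $w(x)-c>m(x)$ is excluded in the same way.
So $J$ is an interval containing $x$. Outside $J$ we have $S_x=T_x$, and on $J$
we have $g_x=c$. If $Q$ is a function of $g_x$, the last integrand therefore
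vanishes, and \eqref{eq:Mor} is proved.

For $Q\in{\cal Q}$ choose $z$ with $\|Q-z\|_r\le\sigma$. By \eqref{eq:Mor} and
H\"older's inequality,
\[
 \Delta(x,Q)\le\int_0^1(Q-z)\,g_x\le\sigma\|g_x\|_q .
\]
Both inequalities are equalities for $Q=Q_x-Q_x(0)$, which belongs to ${\cal Q}$
because $\|Q_x\|_r=\sigma$. Together with \eqref{eq:minimax}, this gives the
value of the regret and the optimality of any minimizing level $x$.

3$^0$. Fix such an $x$. Choose $Q^{(j)}\in{\cal Q}$ with
$\min_{x'}\Delta(x',Q^{(j)})\to\sigma\|g_x\|_q$, and constants $z_j$ with
$\|Q^{(j)}-z_j\|_r\le\sigma$. By step 2$^0$,
$\int_0^1(Q^{(j)}-z_j)g_x\to\sigma\|g_x\|_q=\int_0^1Q_xg_x$. Hence
$\|\frac12(Q^{(j)}-z_j+Q_x)\|_r\to\sigma$, and uniform convexity of $L^r$ gives
$Q^{(j)}-z_j\to Q_x$ in $L^r$. Since $|w-S_{x'}|\le n$, the integrals
\eqref{eq:reg} converge uniformly in $x'$. Thus
$\min_{x'}\Delta(x',Q_x-Q_x(0))=\sigma\|g_x\|_q$, as required.

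\paragraph{Proof of statement (ii).}
Set $\alpha(0)=1$, $\alpha(\infty)=0$ and
$\Gamma_0(t)=\Gamma_\infty(t)=e^{-t}$. For $s=0$ this agrees with the general
definition, since $d(0)=1$. We claim that for every $s\in[0,\infty]$ and every
sequence $x_n\in[0,1]$,
\begin{equation}\label{eq:conv}
 x_n^n\to e^{-s}\quad\Longrightarrow\quad
 n^{-1/r}\|g_{x_n}\|_{L^q(0,1)}\to\|\Gamma_s\|_{L^q(0,\infty)},
\end{equation}
and that the same holds along subsequences. This suffices. Taking
$x_n=e^{-s/n}$ gives the upper bound on the limit, and taking convergent
subsequences of $x_n^n$ for minimizers $x_n$ gives the lower bound. The values
$s=0,\infty$ do not lower the infimum, because $0\le\Gamma_s(t)\le e^{-t}$.

To prove \eqref{eq:conv}, put $u_n:=u(x_n)$, $\alpha_n:=(m(x_n)-u_n)/n$ and
$d_n:=(c+u_n)/n$, with $c$ from \eqref{eq:g}. Then $u_n\to e^{-s}$ and
$\alpha_n\to\alpha(s)$. For $0\le t\le n$ let
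$e_n(t):=(1-t/n)^{n-1}\le e^{-t/2}$. In the variable $t=n(1-y)$, the definition
\eqref{eq:g} and the condition $\int_0^1T_{x_n}=1$ become
\begin{gather}
 \Gamma^{(n)}(t):=\frac1n\,g_{x_n}\Big(1-\frac tn\Big)
 =e_n(t)-\frac{u_n}n-\min\{\alpha_n,(e_n(t)-d_n)^+\},\nonumber\\
 \int_0^n\min\{\alpha_n,(e_n(t)-d_n)^+\}\,\rd t=1-u_n .\label{eq:norm}
\end{gather}
The integral is zero at $d_n=1$. It is at least $1-u_n$ at $d_n=-1/n$, because
$m(x_n)\ge1$. So we may take $d_n\in[-1/n,1]$, and then
$-2/n\le\Gamma^{(n)}(t)\le e^{-t/2}$.

Let $s<\infty$, and let $d$ be a limit point of $\{d_n\}$. If $d>0$, dominated
convergence in \eqref{eq:norm} gives $I_s(d)=1-e^{-s}$. If $d=0$, Fatou's lemma
gives $I_s(0)\le1-e^{-s}$. The function $I_s$ is continuous and strictly
decreasing on $[0,1]$, so $d=d(s)$ in both cases. Therefore
$\Gamma^{(n)}\to\Gamma_s$ pointwise. The same is true for $s=\infty$, since then
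$\alpha_n\to0$. Finally,
\[
 n^{-q/r}\|g_{x_n}\|_q^q=\int_0^n|\Gamma^{(n)}(t)|^q\,\rd t .
\]
The negative part of $\Gamma^{(n)}$ contributes at most $n(2/n)^q\to0$, and the
positive part is dominated by $e^{-t/2}$. This proves \eqref{eq:conv}. \qed

\end{document}
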